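\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\tW}{\widetilde W}
\newcommand{\hD}{\widehat D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Hotelling's rule and its failure\\ in the Cournot mean field game of oil production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the long run price in the Gu\'eant--Lasry--Lions mean field game of oil production, with geometric Brownian reserves and infinite horizon. Initial reserves are bounded, and the interest rate $\lambda$ is at least the variance rate of the reserves and exceeds the growth rate of demand divided by its elasticity. The equilibrium is then unique. For isoelastic demand, and apart from at most two values of $\lambda$, the price either grows like $e^{\lambda t}$, as in Hotelling's rule, or is comparable to $t^{\alpha}e^{g_-t}$ or to $t^{-\alpha}e^{g_+t}$, with an explicit $\alpha>0$ and an explicit rate smaller than $\lambda$ and independent of it. We give the phase diagram. In one of its regions all three regimes occur as the level of demand varies. For demand with a choke price we find the sharp order of decline of production.
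\end{abstract}

\section{Introduction}

The production of an exhaustible resource was one of the first applications of the theory of mean field games (MFG) \cite{LL}. Gu\'eant, Lasry and Lions \cite{GLL1,GLL2} proposed it as a stochastic version, with heterogeneous producers, of the theory of Hotelling \cite{Hot}. The main prediction of that theory is that the price eventually rises at the rate of interest. Its poor agreement with the data is a long-standing puzzle (see \cite{AKS,Sch}). In this paper we determine when the mean field game makes this prediction, and what it predicts otherwise.

The reserves of a representative producer evolve according to
\begin{equation}\label{sde}
dX_t=-q_t\,dt+\sqrt2\,\sigma X_t\,dW_t,\qquad X_0\sim m_0,
\end{equation}
where the rate of production $q_t\ge0$ must keep $X_t\ge0$. Given a price path $P=(P_t)_{t\ge0}$ and the interest rate $\lambda$, the producer maximizes
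\[
J(P,q)=\int_0^\infty e^{-\lambda t}\,\EE\big[P_tq_t-\gamma q_t-\kappa q_t^2\big]\,dt .
\]
In equilibrium the aggregate production $\psi(t)=\EE q_t$ equals the demand:
\begin{equation}\label{clear}
\psi(t)=D(t,P_t),\qquad D(t,P)=Ee^{\rho t}P^{-\eta}-\delta .
\end{equation}
Here $E$ is the level of demand and $\rho$ its growth rate. For $\delta=0$ the demand has constant elasticity $\eta$. For $\delta>0$ it vanishes at the choke price $(Ee^{\rho t}/\delta)^{1/\eta}$. Formally, the value function $u$ and the density $m$ of the reserves solve the Cournot MFG of controls system
\begin{equation}\label{system}
\left\{\begin{aligned}
&\partial_tu+\sigma^2x^2\partial_{xx}^2u-\lambda u+\kappa (q^*)^2=0,&&u(t,0)=0,\\
&\partial_tm-\partial^2_{xx}(\sigma^2x^2m)-\partial_x(q^*m)=0,&&m(0)=m_0,\\
&q^*=(P_t-\gamma-\partial_xu)_+/(2\kappa),&&\textstyle\int_0^\infty q^*m\,dx=D(t,P_t),
\end{aligned}\right.
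\end{equation}
for $t,x>0$. We work directly with the control problem.

Camilli, Lauri\`ere and Tang \cite{CLT} proved uniqueness, existence and convergence of a learning algorithm for this game on a bounded interval, with finite horizon and nondegenerate noise. They treat the geometric noise in \eqref{sde} numerically, and recover the rising price and the Hubbert peak of production found in \cite{GLL1}. The related model of Chan and Sircar \cite{CS} has been analyzed with nondegenerate noise in \cite{GB,GIN,GS}, where the issue is well-posedness. Without noise it is solved in closed form in \cite{GHS}. In the economic literature, Pindyck \cite{Pin} showed that uncertainty on the aggregate reserve changes the expected growth of the price only if extraction costs are nonlinear in the reserve. In \eqref{system} costs do not depend on reserves at all. We shall see that idiosyncratic uncertainty can nevertheless change the growth rate of the price.

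We assume that $m_0$ has bounded support, that $\lambda>\rho/\eta$ and that $\lambda\ge2\sigma^2$ (Assumption~\ref{ass}). There is then a unique equilibrium. To describe it, set
\begin{equation}\label{h}
\rho_c=\sigma^2\eta(1+\eta),\qquad h(g)=\eta g-\rho-\frac{(g-\sigma^2)^2}{4\sigma^2}.
\end{equation}
The maximum of $h$ is $\rho_c-\rho$. If $\rho<\rho_c$, then $h$ has two positive zeros $g_-<g_+$, and we write
\begin{equation}\label{gpm}
g_\pm=\sigma^2(1+2\eta\pm2\omega),\qquad \omega=\frac{\sqrt{\rho_c-\rho}}{\sigma},\qquad\alpha=\frac3{2\omega}.
\end{equation}
Our main result, Theorem~\ref{main}, concerns $\delta=0$ and $h(\lambda)\ne0$. It states that, as $t\to\infty$, one of the following holds:
\[
\textbf{(H)}\ \ e^{-\lambda t}P_t\to c>0,\qquad\quad
\textbf{(S)}\ \ P_t\asymp t^{\alpha}e^{g_-t},\qquad\quad
\textbf{(C)}\ \ P_t\asymp t^{-\alpha}e^{g_+t}.
\]
The symbol $\asymp$ means that the ratio stays between two positive constants for large $t$. We call these the Hotelling, slow and critical regimes. They are distributed as follows.
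\begin{itemize}
\item If $\rho\ge\rho_c$, or if $\rho<\rho_c$ and $\lambda<g_-$, then (H) always holds.
\item If $\rho<\rho_c$ and $g_-<\lambda<g_+$, then (S) always holds. The long run growth rate of the price does not depend on the interest rate, the costs or the initial reserves.
\item If $\rho<\rho_c$ and $\lambda>g_+$, then (S) holds for small $E$, (H) holds for large $E$, and (C) holds on a nonempty compact set of levels which separates these two regimes. Thus the \emph{level} of demand decides the \emph{growth rate} of the price.
\end{itemize}
For $\delta>0$, the case computed in \cite{CLT}, the price approaches the choke price, and the tail of the Hubbert curve is $\psi(t)\asymp t^{-3/2}\exp(-(\rho/\eta-\sigma^2)^2t/4\sigma^2)$ (Theorem~\ref{choke}). In all these cases, part of the expected reserves is never extracted exactly when the price grows at a rate below $\sigma^2$ (Corollary~\ref{stranded}).

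The function $h$ has a simple heuristic meaning. If the price grows at a rate $g<\lambda$, a producer stays in the market only while its reserves keep pace with the price. In logarithmic variables this is a Brownian motion killed at a moving barrier, and the supply decays at the rate $(g-\sigma^2)^2/4\sigma^2$. The demand decays at the rate $\eta g-\rho$. The two agree when $h(g)=0$. Hence $\log P_t$ behaves like the position of a Fisher--KPP front, and the powers of $t$ correspond to the logarithmic correction of Bramson \cite{Br}.

For scalar equations and free boundary problems this correction is well understood \cite{BBHR,BPT,HNRR}. Among mean field games, the closest results concern the Lucas--Moll model of knowledge diffusion. Traveling waves are constructed in \cite{PRV,PR}, and in \cite{BNRR} the fronts of the evolution problem are located up to $o(t)$ in one range of parameters. We are not aware of an earlier proof of a logarithmic correction for a mean field game. The difficulty is that the level at which producers leave depends on the whole future of the price, and we have no comparison principle. We replace it by two inequalities (Lemma~\ref{two}), which come from the convexity of the Hotelling rent. We combine them with a survival estimate in which an error $M$ on the position of the front costs only a factor $M^2$ (Lemma~\ref{upper}), whereas market clearing reacts to it exponentially.

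We do not treat $\lambda<2\sigma^2$ or, for $\delta=0$, the borderline case $h(\lambda)=0$. We also leave open whether the critical set of levels is a single point, and whether the rescaled distribution of reserves converges.

\section{Assumptions and preliminary results}

\begin{assumption}\label{ass} The following conditions are in force throughout the paper.
\begin{enumerate}[label=\normalfont\textbf{(A.\arabic*)},align=left]
\item $m_0$ is a probability measure on $[0,L]$, with $L<\infty$ and $m_0(\{0\})<1$.
\item\label{A2} $\sigma,\kappa,\eta>0$, $\ \gamma,\rho,\delta\ge0$ and $E>\delta\gamma^\eta$.
\item\label{A3} $\beta:=\eta\lambda-\rho>0$ and $\lambda\ge2\sigma^2$.
\end{enumerate}
\end{assumption}

The last condition in \ref{A2} says that demand is positive at the price $\gamma$. The first in \ref{A3} says that the total demand along a price path $ce^{\lambda t}$ is finite. In the proofs we take $2\kappa=1$, which amounts to dividing $P$ and $\gamma$ by $2\kappa$ and $E$ by $(2\kappa)^\eta$. We write $s=\sigma^2$ and $\nu=\sqrt{2s}$. The letters $c,C$ denote positive constants that do not depend on time.

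We realize $X_0$ and an independent Brownian motion $W$ on the canonical space, with filtration $(\mathcal F_t)$. A subscript $t$ on $\PP$ or $\EE$ means conditioning on $\mathcal F_t$. With $Z_t=\exp(\nu W_t-st)$, the solution of \eqref{sde} is
\begin{equation}\label{X}
X_t=Z_t\Big(X_0-\int_0^t\frac{q_r}{Z_r}\,dr\Big)\le LZ_t .
\end{equation}

\begin{definition}
A control is admissible if it is progressively measurable, $q\ge0$, $X\ge0$ and $\|q\|^2:=\int_0^\infty e^{-\lambda t}\EE q_t^2\,dt<\infty$. An equilibrium consists of a measurable $P:[0,\infty)\to(0,\infty)$ and an admissible $q$ such that $q$ maximizes $J(P,\cdot)$, the maximum is finite, and \eqref{clear} holds for a.e.\ $t$.
\end{definition}

For an admissible control and $t\le T$, \eqref{X} gives
\begin{equation}\label{budget}
X_t=\EE_tX_T+\int_t^T\EE_tq_r\,dr,\qquad\text{hence}\qquad\int_0^\infty\psi\,dt\le\EE X_0\le L .
\end{equation}
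For $k>0$, let $\PP^k$ be the probability with density $Z_t^ke^{-sk(k-1)t}$ on $\mathcal F_t$. Under $\PP^k$ the Brownian motion $\log Z$ has drift $s(2k-1)$. This drift equals $g$ when $k$ is
\[
k(g):=\frac{g+s}{2s}.
\]
We write $\tP=\PP^1$ and $\tW_t=W_t-\nu t$. These measures are equivalent on each $\mathcal F_t$. Almost sure statements involving $t=\infty$ always refer to $\tP$. By the Cauchy--Schwarz inequality and \ref{A3},
\begin{equation}\label{CS}
e^{\lambda t}\,\PP(A)\ge e^{2st}\,\PP(A)\ge\tP(A)^2\qquad\text{for }A\in\mathcal F_t.
\end{equation}

We need a ballot estimate. It is of a standard type \cite{Br}, and we include a short proof by the usual change of measure (compare \cite{BBHR}).

\begin{lemma}\label{bridge}
Let $B$ be the bridge from $0$ to $0$ on $[0,t]$ of a Brownian motion with variance $2s$, and let $\varphi(r)=\log(1+r\wedge(t-r))$. For $K\ge0$ there are $c,C$, depending only on $s$ and $K$, such that for $t,y\ge1$
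\[
\PP(B\ge-1+K\varphi\text{ on }[0,t])\ge c/t,\qquad \PP(B\ge-y-K\varphi\text{ on }[0,t])\le Cy^2/t .
\]
For integer $t$, the second bound also holds if the constraint is imposed only at integer times.
\end{lemma}

\begin{proof}
The measure $\varrho=-\varphi''$ on $(0,t)$ is positive, $\int\sqrt{r\wedge(t-r)}\,d\varrho\le C$ and $\int\varphi'^2\le2$. By the Cameron--Martin formula,
\[
\PP(B\ge-y\pm K\varphi)=\EE\Big[\exp\Big(\mp\frac K{2s}\int B\,d\varrho-\frac{K^2}{4s}\int\varphi'^2\Big);\ B\ge-y\Big].
\]
The event $\{B\ge-y\}$ has probability $1-e^{-y^2/(st)}$. Conditionally on it, $y+B$ is a three-dimensional Bessel bridge from $y$ to $y$ (see \cite{RY}). It can be realized as $|\xi+\mathbf B|$, where $\mathbf B$ is a three-dimensional Brownian bridge from $0$ to $0$ and $\xi$ runs along a random chord of the sphere of radius $y$. Thus $\int B\,d\varrho\le I:=\int|\mathbf B|\,d\varrho$. Minkowski's inequality gives $(\EE I^n)^{1/n}\le C\sqrt n$, so $\EE e^{KI/2s}\le C$ and $\EE e^{-KI/2s}\ge c$. Both bounds follow.

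Between integer times, $B$ differs from its linear interpolation by bridges of length one, which are independent of the values at integer times. For $K'$ large, all of them stay above $-K'(1+\varphi)$ with probability at least $1/2$, uniformly in $t$. This reduces the last assertion to the second bound, with $y+K+K'$ and $K+K'$ in place of $y$ and $K$.
\end{proof}

We say that a function $b$ is \emph{$A$-flat} if $b(0)=0$ and $|b(r)-b(r')|\le A\log(1+|r-r'|)$. For instance, $a\log(1+r)$ is $|a|$-flat. By concavity of the logarithm, an $A$-flat function satisfies
\begin{equation}\label{chord}
|b(r)-\tfrac rt\,b(t)|\le2A\varphi(r),\qquad 0\le r\le t .
\end{equation}

\section{Uniqueness and existence of the equilibrium}

Uniqueness follows from the monotonicity argument of \cite{LL}, as in \cite{CLT}.

\begin{theorem}\label{unique}
There is at most one equilibrium, up to null sets. If $\delta=0$ and $(P^i,q^i)$, $i=1,2$, are equilibria for the levels $E_i$, then, with $2\kappa=1$,
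\begin{equation}\label{stab}
\|q^1-q^2\|^2\le4L\,\big|(E_1/E_2)^{1/\eta}-1\big|\,\sup_te^{-\lambda t}P^2_t .
\end{equation}
\end{theorem}

\begin{proof}
If $q$ is optimal for $P$ and $q'$ is admissible, comparison with $(q+q')/2$ gives
\begin{equation}\label{concave}
J(P,q)-J(P,q')\ge\tfrac14\|q-q'\|^2 .
\end{equation}
Adding these inequalities for two equilibria, we get
\[
\tfrac12\|q^1-q^2\|^2\le\int_0^\infty e^{-\lambda t}(P^1_t-P^2_t)(\psi^1-\psi^2)\,dt .
\]
If $E_1=E_2$, the integrand is nonpositive by \eqref{clear}. If $\delta=0$, we have $(P^1-(E_1/E_2)^{1/\eta}P^2)(\psi^1-\psi^2)\le0$, and \eqref{stab} follows from \eqref{budget}.
\end{proof}

The game has a potential \cite{BHP,CLT}. We obtain existence from the dual problem, in the spirit of \cite{Bi}, because this also produces the rent. From now on we use the net price and its discounted value,
\[
p_t=P_t-\gamma,\qquad\pi_t=e^{-\lambda t}p_t .
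\]

\begin{theorem}\label{exist}
There is an equilibrium for which $\pi$ is positive, continuous and bounded, and \eqref{clear} holds for all $t$. Moreover, there is a bounded nonnegative $\tP$-martingale $\mu$ such that, with $2\kappa=1$,
\begin{equation}\label{foc}
q_t=e^{\lambda t}(\pi_t-\mu_t)_+,\qquad\int_0^\infty\frac{q_t}{Z_t}\,dt=X_0\ \text{ on }\{\mu_\infty>0\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1.} Put $\hD(t,a)=D(t,\gamma+e^{\lambda t}a)$, so that $\hD(t,a)\le Ee^{-\beta t}a^{-\eta}$, and put $S(t,a)=\int_a^1\hD(t,a')_+\,da'$. For $K\ge1$, consider the convex functional
\[
\mathcal I(\pi,\mu)=\EE[X_0\mu_0]+\int_0^\infty\Big(\tfrac12e^{\lambda t}\,\EE(\pi_t-\mu_t)_+^2+S(t,\pi_t)\Big)dt
\]
on measurable functions $\pi$ and $\tP$-martingales $\mu$, both with values in $[0,K]$. The integrand is at least $-Ee^{-\beta t}\int_1^Ka^{-\eta}da$. By Mazur's lemma, there is a minimizing sequence for which $(\pi,\mu_\infty)$ converges in $L^2(e^{-t}dt)\times L^2(\tP)$. By Doob's inequality and Fatou's lemma, its limit $(\pi,\mu)$ is a minimizer.

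Since $\mathcal I(1,1)=\EE X_0$, we have $\tE[X_0\mu_t]=\EE[X_0\mu_0]=o(K)$ as $K\to\infty$. For large $K$ it follows that $\tP(\mu_t\le K/4)\ge c_0:=\EE X_0/(2L)$ for all $t$. Consider the function
\[
a\longmapsto e^{\lambda t}\,\EE(a-\mu_t)_+-\hD(t,a).
\]
It is strictly increasing, jointly continuous in $(t,a)$, and negative near $a=0$ by \ref{A2}. By \eqref{CS}, its value at $K/2$ is at least $c_0^2K/4-E(K/2)^{-\eta}$. We fix $K$ so large that this is positive. The function then has a unique zero, which lies in $(0,K/2)$ and is continuous in $t$. At this zero $\hD\ge0$, so it minimizes the integrand of $\mathcal I$, and we may take it as $\pi_t$. If $q$ is defined by \eqref{foc}, then \eqref{clear} holds and $\|q\|<\infty$.

\emph{Step 2.} The martingale $\mu$ minimizes $\mathcal I(\pi,\cdot)$ among all bounded nonnegative martingales. Indeed, setting such a martingale equal to $K$ from the first time it is in $[K,\infty)$ gives a martingale in $[0,K]$ and does not increase $\mathcal I$. We may therefore add $\epsilon\one_A$ to $\mu_\infty$, for $A\in\mathcal F_\infty$. As $\epsilon\downarrow0$, monotone convergence gives
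$\tE[\one_A(X_0-\int_0^\infty q_t/Z_t\,dt)]\ge0$. Hence $q$ is admissible.

Next we compare $(\pi,\mu)$ with $(1-\epsilon)(\pi,\mu)$. For $\epsilon\le1/2$ the difference quotients of $S$ are bounded by $2^\eta\pi_t(\psi(t)+\delta)$. This is integrable by \eqref{budget}, because $\pi_t\le Ce^{-\beta t/\eta}$ when $\delta>0$. We obtain
\[
\EE[X_0\mu_0]\le\int_0^\infty\big(\pi_t\psi(t)-\EE[q_t(\pi_t-\mu_t)]\big)dt=\int_0^\infty\EE[q_t\mu_t]\,dt .
\]
This reads $\tE[\mu_\infty(X_0-\int_0^\infty q_t/Z_t\,dt)]\le0$, and proves \eqref{foc}.

Finally, for every admissible $q'$ we have $\pi_tq'_t-\frac12e^{-\lambda t}(q'_t)^2\le\frac12e^{\lambda t}(\pi_t-\mu_t)_+^2+\mu_tq'_t$ and $\int_0^\infty\EE[\mu_tq_t']\,dt\le\tE[\mu_\infty X_0]$. Both are equalities for $q'=q$, so $q$ is optimal.
\end{proof}

\begin{remark}
This equilibrium is the limit of those with finite horizon. Let $q^T$ be an equilibrium control on $[0,T]$ with zero terminal payoff, extended by zero. Adding \eqref{concave} to the optimality inequality of $q^T$ against $q$ gives $\frac14\|q-q^T\|^2\le\int_T^\infty\pi_t\psi(t)\,dt$, which tends to $0$.
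\end{remark}

\section{The Hotelling rent and a priori estimates}

Let $\tau=\inf\{t:X_t=0\}$. Since $q$ is continuous, $X_t=q_t=0$, and hence $\mu_t\ge\pi_t$, for $t\ge\tau$. Also $q_t\le p_t$, so that
\begin{equation}\label{psiupper}
\psi(t)\le p_t\,\PP(\tau>t).
\end{equation}
Before $\tau$, the process $e^{\lambda t}\mu_t$ is the Hotelling rent of the producer, which is $\partial_xu(t,X_t)$ in \eqref{system}. Each individual rent thus grows at the rate $\lambda$ in $\tP$-expectation, even in the regimes where the price does not.

We first bound the volatility of the rent. The key point is that the rent is convex in the reserves, an analogue of the concavity of the consumption function \cite{CK}. Put $\pi_t^*=\sup_{r\ge t}\pi_r$.

\begin{lemma}\label{rent}
Fix $t\ge0$ and let $\Xi_r=\one_{\{t<\tau\}}(\pi^*_t-\mu_{r\wedge\tau})$ for $r\ge t$. Then $\Xi$ is a nonnegative $\tP$-martingale and, for all $n>0$,
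\begin{equation}\label{Xi}
e^{-2s(r-t)}\,\Xi_t\le\EE_t\Xi_r\le\Xi_t,\qquad\EE_t\Xi_r^n\le e^{sn^2(r-t)}\,\Xi_t^n .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} For $t\ge0$ and $x>0$, consider the bounded nonnegative $\tP$-martingales $(\mu'_r)_{r\ge t}$, in the filtration of $\tW_r-\tW_t$, such that
\begin{equation}\label{target}
\int_t^\infty e^{\lambda r}(\pi_r-\mu'_r)_+\frac{Z_t}{Z_r}\,dr\le x\quad\text{a.s.}
\end{equation}
Let $\Lambda(t,x)$ be the infimum of their initial values. The integral is convex in $\mu'$ and vanishes for $\mu'\equiv\pi_t^*$. Hence $\Lambda(t,\cdot)$ is convex and nonincreasing, with values in $[0,\pi_t^*]$.

We claim that $\mu_t=\Lambda(t,X_t)$ a.s.\ on $\{t<\tau\}$. Conditionally on $\mathcal F_t$, the martingale $\mu$ satisfies \eqref{target} with $x=X_t>0$, and with equality on $\{\mu_\infty>0\}$. Suppose that $\mu'$ also satisfies it and that $\mu'_t<\mu_t$. By optional stopping, with positive probability the bounded continuous martingale $\mu-\mu'$ never vanishes and has a positive limit. On this event $\mu_\infty>0$, so the integral for $\mu$ equals $x>0$. The integral for $\mu'$ is then strictly larger than $x$, a contradiction. This proves the claim. In particular $\Xi\ge0$.

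\emph{Step 2.} Write $d\mu=-\zeta\,d\tW$. We show that
\begin{equation}\label{vol}
0\le\zeta_t\le\nu(\pi^*_t-\mu_t)\quad\text{a.s.\ on }\{t<\tau\},\text{ for a.e.\ }t.
\end{equation}
Let $t'=t+\epsilon$ and $G=Z_{t'}/Z_t$. The function $\pi_t^*-\Lambda(t',\cdot)$ is nonnegative, nondecreasing and concave. Therefore, for $0<x'\le x$,
\[
0\le-x\,\partial_x\Lambda(t',x)\le\pi_t^*-\Lambda(t',x),\qquad0\le\Lambda(t',x')-\Lambda(t',x)\le K(1-x'/x),
\]
where $K$ bounds $\pi$ and $\mu$. On $\{t<\tau\}$ it follows that
\[
|\mu_{t'}-\Lambda(t',GX_t)|\le K\Big(1-\frac{X_{t'}}{GX_t}\Big)=\frac K{X_t}\int_t^{t'}q_r\frac{Z_t}{Z_r}\,dr ,
\]
the inequality being trivial if $X_{t'}=0$. Conditionally on $\mathcal F_t$, the right side is $O(\epsilon)$ in $L^2(\tP)$. By the It\^o isometry and Gaussian integration by parts,
\[
\frac1\epsilon\,\tE_t\int_t^{t'}\zeta_r\,dr=-\frac1\epsilon\,\tE_t\big[\mu_{t'}(\tW_{t'}-\tW_t)\big]
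=-\nu\,\tE_t\big[GX_t\,\partial_x\Lambda(t',GX_t)\big]+O(\epsilon^{1/2}).
\]
The main term lies between $0$ and $\nu\,\tE_t[\pi_t^*-\Lambda(t',GX_t)]=\nu(\pi_t^*-\mu_t)+O(\epsilon)$. The left side tends to $\zeta_t$ in $L^2(dt\otimes\tP)$, hence a.e.\ along a sequence $\epsilon\to0$. This gives \eqref{vol}.

Since $\pi^*$ is nonincreasing, \eqref{vol} shows that $d\Xi_r=\theta_r\Xi_r(dW_r-\nu\,dr)$ for some process $\theta$ with values in $[0,\nu]$. The bounds \eqref{Xi} follow by solving this linear equation.
\end{proof}

\begin{lemma}\label{mono}
We have $\inf_tp_t>0$. There is an integer $t_0\ge1$ such that, on $[t_0,\infty)$, the function $\pi$ is strictly decreasing, $e^{-\lambda t}\psi(t)$ is nonincreasing and $\log p$ is Lipschitz. Moreover $\mu_\infty\ge\lim_t\pi_t$ and $\psi(t)\to0$. If $\delta>0$, then $e^{-\rho t/\eta}p_t$ has a positive limit.
\end{lemma}

\begin{proof}
From \eqref{clear} and \eqref{psiupper},
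\begin{equation}\label{pmin}
Ee^{\rho t}\le(\gamma+p_t)^\eta(\delta+p_t).
\end{equation}
Hence $\inf p>0$ by \ref{A2}, so $P_t\le Cp_t$. Also $p_t\to\infty$ if $\rho>0$. We can thus choose $t_0$ with $\beta p_t>\rho\gamma$ for $t\ge t_0$. For such $t$, differentiation shows that $r\mapsto\hD(r,\pi_t)$ is strictly decreasing on $[t,\infty)$.

Let $\pi_\infty=\limsup_t\pi_t$. We claim that $\mu_\infty\ge\pi_\infty$ and that $\pi_t>\pi_\infty$ for all $t$. We may suppose $\pi_\infty>0$, which forces $\delta=0$. Take $r\to\infty$ along a sequence with $\pi_r\to\pi_\infty$. If $\tP(\mu_\infty<\pi_\infty)>0$, then \eqref{foc} and \eqref{CS} give $\liminf\psi(r)>0$, whereas $\psi(r)\le Ee^{-\beta r}\pi_r^{-\eta}\to0$. So $\mu_\infty\ge\pi_\infty$. Then $\mu_t\ge\pi_\infty$, and $\psi(t)>0$ gives $\pi_t>\pi_\infty$.

Fix $t\ge t_0$. By the claim, the supremum $\pi_t^*$ is attained. Suppose it is attained at some $r>t$. On $\{t<\tau\le r\}$ we have $\mu_r\ge\pi_t^*$, hence $\mu_\tau\ge\pi^*_t$ by optional stopping, and $\Xi_r=0$. Thus $\Xi_r=e^{-\lambda r}q_r$, while $\Xi_t\ge e^{-\lambda t}q_t$. By \eqref{Xi} and \ref{A3},
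\[
\psi(t)\le e^{(\lambda-2s)(r-t)}\psi(t)\le\psi(r)=\hD(r,\pi_r)\le\hD(r,\pi_t)<\hD(t,\pi_t)=\psi(t),
\]
which is absurd. Hence $\pi$ is strictly decreasing on $[t_0,\infty)$, and $\pi^*=\pi$ there. Recall that $\mu_r\le\pi_r^*$ if $r<\tau$, and that $\mu_\tau\ge\pi_\tau$. We conclude that, for $r\ge t\ge t_0$,
\begin{equation}\label{qXi}
e^{-\lambda r}q_r=\big(\Xi_r-(\pi_t-\pi_r)\big)_+,\qquad\Xi_r\ge\pi_t-\pi_r\ \text{ on }\{r<\tau\}.
\end{equation}

By \eqref{qXi} and \eqref{Xi}, $e^{-\lambda t}\psi(t)$ is nonincreasing. So is $e^{-\lambda t}(\psi(t)+\delta)$, and \eqref{clear} gives $P_r\ge P_te^{-\lambda(r-t)/\eta}$. Therefore $p_t(1-C(r-t))\le p_r\le p_te^{\lambda(r-t)}$, and $\log p$ is Lipschitz. Finally $\psi(t+1)\le e^\lambda\int_t^{t+1}\psi\to0$. The last assertion follows from this, \eqref{clear} and \ref{A2}.
\end{proof}

We measure the deviation from Hotelling's rule at time $t\ge t_0$ by
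\[
\eps_t=1-\pi_{t+1}/\pi_t\in(0,1).
\]
The next lemma links the price to the distribution of reserves. Its first inequality says that reserves generate supply. Its second says that small producers leave the market unless $\eps_t$ is small.

\begin{lemma}\label{two}
For $t\ge t_0$ and $n>0$,
\begin{align}
\EE[X_t\wedge p_t]&\le C_*\,\psi(t),\label{supply}\\
\PP_t(\tau>t+1)&\le C_n\,\eps_t^{-2n}\,(1\wedge X_t/p_t)^n.\label{exit}
\end{align}
\end{lemma}

\begin{proof}
Let $T\le\infty$ be the first time after $t$ at which $\pi_T=\pi_t/2$. We claim that
\begin{equation}\label{alt}
X_t\wedge p_t\le4q_t+2\int_t^T\EE_tq_r\,dr .
\end{equation}
If $T=\infty$, then $\mu_\infty>0$ by Lemma~\ref{mono}, and \eqref{foc} gives $X_t=\int_t^\infty\EE_tq_r\,dr$. If $T<\infty$, then by \eqref{qXi} and Markov's inequality for $\Xi_T$,
\[
\EE_tX_T=\tE_t[X_TZ_t/Z_T]\le X_t\,\tP_t(\tau>T)\le2X_tq_t/p_t .
\]
So either $q_t\ge p_t/4$ or $\EE_tX_T\le X_t/2$. With \eqref{budget}, this proves \eqref{alt}.

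To obtain \eqref{supply} it remains to see that $\int_t^T\psi\le C\psi(t)$. If $\delta=0$, then for $t\le r<T$
\[
\psi(r)\le Ee^{\rho r}p_r^{-\eta}\le2^\eta e^{-\beta(r-t)}Ee^{\rho t}p_t^{-\eta}\le Ce^{-\beta(r-t)}\psi(t).
\]
If $\delta>0$, then $\pi_r\asymp e^{-\beta r/\eta}$, so $T-t\le C$, and we use $\psi(r)\le e^{\lambda(r-t)}\psi(t)$.

For $t\le r\le t+1$, \eqref{qXi}, \eqref{Xi} and the Lipschitz bound give $\EE_tq_r\ge(e^{-2s}q_t-Cp_t(r-t))_+$. We integrate in $r$ and use \eqref{budget} and $q_t\le p_t$. This yields $X_t\ge cq_t^2/p_t$, so $(q_t/p_t)^2\le C(1\wedge X_t/p_t)$. On $\{\tau>t+1\}$ we have $\Xi_{t+1}\ge\eps_t\pi_t$. Hence, by \eqref{Xi},
\[
\PP_t(\tau>t+1)\le(\eps_t\pi_t)^{-2n}\,\EE_t\Xi_{t+1}^{2n}\le e^{4sn^2}\eps_t^{-2n}(q_t/p_t)^{2n},
\]
and \eqref{exit} follows.
\end{proof}

Let $k>0$. We take $n=2k$ in \eqref{exit}, use $X_t\le LZ_t$ and pass to the measure $\PP^k$. This gives, for $t\ge t_0$,
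\begin{equation}\label{tilt}
\PP(\tau>t+1)\le C\eps_t^{-4k}p_t^{-k}e^{sk(k-1)t}\;\EE^k\big[V_t;\ \tau>t\big],\qquad V_t:=e^{-k|\log(LZ_t/p_t)|}.
\end{equation}

\begin{remark}\label{uniform}
When $\delta=0$, the level $E$ enters $t_0$ and the constants of this section only through the lower bound \eqref{pmin}. Given $E_0>0$, they can therefore be chosen the same for all $E\ge E_0$.
\end{remark}

\section{Survival of the producers}

An upper bound on the price gives a lower bound on the mass of large producers.

\begin{lemma}\label{lower}
Let $g\ge0$, $k=k(g)$, $\theta>0$, and let $b$ be $A$-flat. Let $t_1\ge0$, $t\ge1$ and $x>0$. If $p_{t_1+r}\le\theta xe^{gr+b(r)}$ for $0\le r\le t$, then
\[
\PP\big(X_{t_1+t}>\theta xe^{gt+b(t)}\big)\ge c\,t^{-3/2}e^{-sk^2t-kb(t)}\,\PP(X_{t_1}>x),
\]
where $c$ depends only on $s,g,\theta,A$.
\end{lemma}

\begin{proof}
Put $G_r=Z_{t_1+r}/Z_{t_1}$ and $K=1+4e\theta$. Consider the two events
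\[
0\le\log G_t-gt-b(t)-\log(1+2\theta)\le1,\qquad
\log G_r-\tfrac rt\log G_t\ge-1+(2A+K)\varphi(r)\ \text{ on }[0,t].
\]
They and $\mathcal F_{t_1}$ are independent. Since $\log G_t$ is Gaussian with mean $-st$ and variance $2st$, the first has probability at least $ct^{-1/2}e^{-sk^2t-kb(t)}$. The second has probability at least $c/t$ by Lemma~\ref{bridge}. On their intersection, \eqref{chord} gives $\log G_r\ge gr+b(r)-1+K\varphi(r)$. As $q\le p$,
\[
\int_0^t\frac{q_{t_1+r}}{G_r}\,dr\le e\theta x\int_0^te^{-K\varphi(r)}dr\le\frac x2 .
\]
If also $X_{t_1}>x$, then $X_{t_1+t}>xG_t/2>\theta xe^{gt+b(t)}$ by \eqref{X}.
\end{proof}

The converse estimate is more delicate, because \eqref{exit} gives no information while the price grows at a rate close to $\lambda$. Fix $0\le g<\lambda$ and $a\in\mathbb R$, and put
\begin{equation}\label{y}
b(r)=a\log(1+r),\qquad y(r)=\log p_r-gr-b(r),\qquad M_t=2+\max_{[0,t]}|y| .
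\end{equation}
Choose an integer $j_0\ge t_0$ with $|b'|\le(\lambda-g)/3$ on $[j_0,\infty)$. We call an integer $j\ge j_0$ \emph{good} if
\[
y(j+1)-y(j)\le(\lambda-g)/3 .
\]
At a good time, $\eps_j\ge1-e^{-(\lambda-g)/3}$.

\begin{lemma}\label{upper}
Let $k=k(g)$. There is $C$ such that, for every good $t$,
\[
\PP(\tau>t+1)\le CM_t^2\,t^{-3/2}\,p_t^{-k}e^{sk(k-1)t}.
\]
\end{lemma}

\begin{proof}
Write $M=M_t$ and $U_r=\log(LZ_r)-gr-b(r)$, so that $V_t=e^{-k|U_t-y(t)|}$. Under $\PP^k$, the process $U+b$ is a Brownian motion without drift. By \eqref{tilt}, it suffices to prove
\begin{equation}\label{goal}
\EE^k[V_t;\ \tau>t]\le CM^2t^{-3/2}.
\end{equation}
In this proof $i,j$ are integers, and the constants do not depend on $M$.

\emph{Step 1.} At each $j\ge j_0$ which is not good, $y$ increases by more than $(\lambda-g)/3$. Hence there is an integer $1\le\ell\le CM$ such that, whenever $0\le i\le t-\ell$, some $j\in[i,i+\ell-1]$ is good. We apply \eqref{exit} at this $j$ with $n=1$. Since $\EE_iX_j\le X_i\le LZ_i$ and $\log p_j\ge gi+b(i)-CM$, we get $\PP_i(\tau>i+\ell)\le e^{CM+U_i}$. By the Cauchy--Schwarz inequality,
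\begin{equation}\label{K1}
\PP^k_i(\tau>i+\ell)\le e^{CM+U_i/2}.
\end{equation}

\emph{Step 2.} For $d\ge1$ and $i\le j$, let $A_{i,j}^d=\{U_i,U_{i+1},\dots,U_j\ge-d\}$. We condition on $U_j$, whose density given $\mathcal F_i$ is at most $C(j-i)^{-1/2}$. Then \eqref{chord} and the last part of Lemma~\ref{bridge} give, for $w\in\mathbb R$,
\begin{equation}\label{K2}
\PP_i^k\big(A_{i,j}^d,\ U_j\in[w,w+1]\big)\le C(d+|U_i|+|w|)^2(1+j-i)^{-3/2}.
\end{equation}
The case $i=j$ is trivial. Summing over $w\in y(t)+\mathbb Z$, we obtain
\begin{equation}\label{K3}
\EE^k_i[V_t;\ A_{i,t}^d]\le C(d+M+|U_i|)^2(1+t-i)^{-3/2}.
\end{equation}

\emph{Step 3.} Let $d\ge M$ and $0\le i\le t$. We claim that, on $\{-d\le U_i<-d+1\}$,
\begin{equation}\label{K4}
\EE^k_i[V_t;\ A_{i,t}^d,\ \tau>t]\le e^{CM-cd}(1+t-i)^{-3/2}.
\end{equation}
If $i>t-\ell$, the left side is at most $\EE_i^ke^{k(U_t-y(t))}\le e^{CM-kd}$, and $1+t-i\le\ell$. If $i\le t-\ell$, we apply \eqref{K3} at time $i+\ell$, then the Cauchy--Schwarz inequality and \eqref{K1}. This gives the bound $e^{CM-d/4}d^2(1+t-i-\ell)^{-3/2}$, and $1+t-i\le(1+\ell)(1+t-i-\ell)$. In both cases \eqref{K4} follows.

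Now let $d_0=\lceil C_1M\rceil$ with $C_1\ge1$. By \eqref{K3}, the event $A^{d_0}_{0,t}$ contributes at most $Cd_0^2t^{-3/2}$ to \eqref{goal}. Outside this event, the minimum of $U_0,\dots,U_t$ is attained at some $i$ and lies in $[-d,-d+1)$ for an integer $d>d_0$. By \eqref{K2} on $[0,i]$ and by \eqref{K4}, these cases contribute at most
\[
\sum_{d>d_0}\sum_{i=0}^t\frac{Cd^2\,e^{CM-cd}}{(1+i)^{3/2}(1+t-i)^{3/2}}\le Ct^{-3/2}\sum_{d>d_0}d^2e^{CM-cd}.
\]
The last sum is bounded independently of $M$ if $C_1$ is large. This proves \eqref{goal}.
\end{proof}

\section{Long time behavior of the price}

We can now state the main result. Recall the notation \eqref{h}, \eqref{gpm} and the three regimes
\[
\textup{(H)}\ \lim_{t\to\infty}e^{-\lambda t}P_t\in(0,\infty),\qquad
\textup{(S)}\ P_t\asymp t^{\alpha}e^{g_-t},\qquad
\textup{(C)}\ P_t\asymp t^{-\alpha}e^{g_+t}.
\]

\begin{theorem}\label{main}
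Let Assumption~\ref{ass} hold, with $\delta=0$ and $h(\lambda)\ne0$.
\begin{enumerate}[label=\normalfont(\roman*)]
\item If $\rho\ge\rho_c$, or if $\rho<\rho_c$ and $\lambda<g_-$, then \textup{(H)} holds.
\item If $\rho<\rho_c$ and $g_-<\lambda<g_+$, then \textup{(S)} holds.
\item If $\rho<\rho_c$ and $\lambda>g_+$, then exactly one of \textup{(S)}, \textup{(C)}, \textup{(H)} holds. When all data but $E$ are fixed, the sets of levels $E>0$ giving \textup{(S)} and \textup{(H)} are open, and the set giving \textup{(C)} is compact and nonempty. Regime \textup{(H)} holds for all large $E$, and \textup{(S)} holds whenever
\begin{equation}\label{smallE}
E<(2\kappa)^\eta\Big(\frac{\rho_c-\rho}{1+\eta}\Big)^{1+\eta}\int x^{1+\eta}\,m_0(dx).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $p\le P\le Cp$, we may work with $p$. Put $k_0=1+\eta$ and $g_0=s(1+2\eta)$, so that $k(g_0)=k_0$. For $k=k(g)$, a direct computation gives
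\[
h(g)=k_0g-\rho-sk^2=(k_0-k)g+sk(k-1)-\rho=\rho_c-\rho-s(k-k_0)^2 .
\]
In particular $k(g_\pm)=k_0\pm\omega$. We introduce
\[
N(t,x)=e^{-\rho t}x^{k_0}\,\PP(X_t>x),\qquad N(t)=\sup_{x>0}N(t,x),
\]
and fix $x_0>0$ with $N(0,x_0)>0$.

\emph{Step 1. Four inequalities.} By \eqref{supply} and \eqref{clear},
\begin{equation}\label{N1}
N(t,x)\le C_*E\qquad\text{if }t\ge t_0\text{ and }x\le p_t .
\end{equation}
Under the hypotheses of Lemma~\ref{lower}, its conclusion reads
\begin{equation}\label{N2}
N\big(t_1+t,\theta xe^{gt+b(t)}\big)\ge c\,t^{-3/2}e^{h(g)t+(k_0-k)b(t)}\,N(t_1,x).
\end{equation}
By \eqref{clear}, \eqref{psiupper} and $p_{t+1}\le e^\lambda p_t$, we have $Ee^{\rho t}p_t^{-k_0}\le C\,\PP(\tau>t+1)$ for $t\ge t_0$. We combine this with \eqref{tilt} and with the Gaussian bound $\EE^kV_t\le Ct^{-1/2}$. For every $g\ge0$ and $k=k(g)$, we get
\begin{equation}\label{N3}
E\,\eps_t^{4k}\le Ct^{-1/2}\,(p_te^{-gt})^{k_0-k}\,e^{h(g)t},\qquad t\ge t_0 .
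\end{equation}
If $g_\pm<\lambda$, we may use Lemma~\ref{upper} instead, with $g=g_\pm$ and $a=\mp\alpha$ in \eqref{y}. This gives $(p_te^{-g_\pm t})^{\pm\omega}\le CM_t^2t^{-3/2}$, that is,
\begin{equation}\label{N4}
\pm\,\omega\,y(t)\le C+2\log M_t\qquad\text{for every good }t .
\end{equation}

\emph{Step 2. Proof of} (i). Here $h(\lambda)<0$. It suffices to show that $\eps_t$ decays exponentially, for then $\lim\pi_t=\pi_{t_0}\prod_{j\ge t_0}(1-\eps_j)>0$. With $g=\lambda$, \eqref{N3} becomes
\[
\eps_t^{4k}\le C\pi_t^{k_0-k}e^{h(\lambda)t}.
\]
If $\lambda\le g_0$, then $k\le k_0$, and we conclude because $\pi$ is bounded. If $\lambda>g_0$, we are in the case $\rho\ge\rho_c$. Then \eqref{N3} with $g=g_0$ gives $\eps_t\to0$. Hence $\log\pi_t=o(t)$, and we conclude again.

From now on $\rho<\rho_c$ and $\lambda>g_-$.

\emph{Step 3. A criterion for} (S). We show that there is $N_*$ such that the following are equivalent:
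\begin{equation}\label{critS}
\textup{(S)}\text{ holds};\qquad N(t)\to\infty;\qquad N(t_1)>N_*E\text{ for some }t_1\ge t_0 .
\end{equation}
If $p_t\le Ce^{gt}$ for some $g\in(g_-,g_+)$, then $h(g)>0$, and \eqref{N2} with $t_1=0$, $x=x_0$, $b=0$ gives $N(t)\to\infty$. So the first condition implies the second, which implies the third.

Suppose that $N(t_1,x)>N_*E$, where $t_1\ge t_0$ and $N_*\ge C_*$. Then $p_{t_1}<x$ by \eqref{N1}. Put $\bar p(r)=e^\lambda x\,e^{g_-r}(1+r)^\alpha$. Since $\pi$ decreases, $p_{t_1+r}<\bar p(r)$ for $r\le1$. Assume that there is a first $t>1$ with $p_{t_1+t}=\bar p(t)$. Then \eqref{N1} and \eqref{N2} give
\[
C_*E\ge N(t_1+t,\bar p(t))\ge c\,t^{-3/2}(1+t)^{\omega\alpha}N(t_1,x)\ge cN_*E .
\]
This is impossible if we fix $N_*>C_*/c$. Hence the function $y$ of \eqref{y}, with $g=g_-$ and $a=\alpha$, is bounded above.

Assume that $y$ is not bounded below. As $y$ is Lipschitz on $[t_0,\infty)$, there are integers $t\to\infty$ with $y(t+1)=\min\{y(0),\dots,y(t+1)\}\to-\infty$. These $t$ are good, and $M_t\le|y(t)|+C$. By \eqref{N4}, $\omega|y(t)|\le C+2\log(|y(t)|+C)$, a contradiction. So $y$ is bounded, which is (S). This proves \eqref{critS}.

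It also proves (ii), because in that case $p_t\le Ce^{\lambda t}$ with $\lambda\in(g_-,g_+)$. From now on $\lambda>g_+$.

\emph{Step 4. A criterion for} (H). By \eqref{N3} with $g=g_+$, we have $\eps_t^{4k}\le C(p_te^{-g_+t})^{-\omega}$. Choose $p_*$ so large that $p_te^{-g_+t}>p_*$ implies $1-\eps_t\ge e^{-(\lambda-g_+)/2}$. If $p_te^{-g_+t}>p_*$ at some $t\ge t_0$, then by induction this quantity is multiplied by at least $e^{(\lambda-g_+)/2}$ in each subsequent unit of time. So $\eps_{t+j}$ decays geometrically in $j$, and (H) holds. The converse is clear. Thus
\begin{equation}\label{critH}
\textup{(H)}\iff p_te^{-g_+t}>p_*\text{ for some }t\ge t_0 .
\end{equation}

\emph{Step 5. If} (S) \emph{and} (H) \emph{fail, then} (C) \emph{holds.} By \eqref{critS} and \eqref{critH}, $N$ is bounded on $[t_0,\infty)$ and $p_t\le C_0e^{g_+t}$ for some $C_0\ge1$. Take $g=g_+$ and $a=-\alpha$ in \eqref{y}, and put $Y_t=\max_{[0,t]}y_+$. We first show that
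\begin{equation}\label{MY}
M_t\le C(1+Y_t).
\end{equation}
Fix $t\ge t_0$. The function $\tilde b(r)=\min\{0,Y_t+b(r)\}$ is $\alpha$-flat, and $p_r\le C_0e^{g_+r+\tilde b(r)}$ on $[0,t]$. Put $x=C_0e^{g_+t+\tilde b(t)}$. We apply \eqref{N2} from $(0,x_0)$ with $\theta=C_0/x_0$. Since $b\le\tilde b\le Y_t+b$, we find
\[
N(t,x)\ge c\,t^{-3/2}e^{-\omega\tilde b(t)}\ge ce^{-\omega Y_t},\qquad x\ge p_te^{-y(t)} .
\]
Suppose that $T:=-y(t)/\lambda\ge1$. Then $p_{t+r}\le p_te^{\lambda T}\le x$ for $r\le T$. We apply \eqref{N2} from $(t,x)$, this time with rate $g_0$, $\theta=1$ and the flat function $0$:
\[
N_*E\ge N(t+T)\ge c\,T^{-3/2}e^{(\rho_c-\rho)T-\omega Y_t}.
\]
Hence $T\le C(1+Y_t)$. Since $Y$ is nondecreasing, \eqref{MY} follows.

There are infinitely many good times, since $y(t)\le C+\alpha\log(1+t)$. Assume that $y$ is not bounded above. Take integers $j\to\infty$ with $y(j)=\max\{y(0),\dots,y(j)\}\to\infty$, and let $t$ be the first good time with $t\ge j$. Along the integers from $j$ to $t$ the function $y$ increases, so $y(t)\ge y(j)$ and $Y_t\le y(t)+C$. By \eqref{N4} and \eqref{MY}, $\omega y(t)\le C+2\log(1+y(t))$, a contradiction. So $Y$ is bounded, and by \eqref{MY} so is $|y|$. This is (C).

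\emph{Step 6. Dependence on $E$.} Fix $E_0>0$. By Remark~\ref{uniform}, we may use the same $t_0$, $N_*$ and $p_*$ for all $E\ge E_0$. By \eqref{stab}, the control $q$ depends continuously on $E$. Hence $X_t$ depends continuously on $E$ in $L^1(\PP)$, and $N(t,x)$ is lower semicontinuous in $E$. Likewise $\psi$, and with it $p$, depends continuously on $E$ for the convergence in measure on bounded intervals. Therefore the last conditions in \eqref{critS} and \eqref{critH} are open in $E>E_0$. Since $E_0$ is arbitrary, the sets giving (S) and (H) are open. By \eqref{pmin}, $p_{t_0}\to\infty$ as $E\to\infty$, so (H) holds for large $E$.

Assume now \eqref{smallE}, and let $|\cdot|_{k_0}$ be the norm of $L^{k_0}(\PP)$. We have $|Z_t|_{k_0}=e^{s\eta t}$ and $\EE q_r^{k_0}\le p_r^\eta\psi(r)\le Ee^{\rho r}$. By \eqref{X} and Minkowski's inequality,
\[
e^{-s\eta t}|X_t|_{k_0}\ge|X_0|_{k_0}-\int_0^te^{-s\eta r}|q_r|_{k_0}\,dr\ge|X_0|_{k_0}-\frac{k_0E^{1/k_0}}{\rho_c-\rho}>0 .
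\]
So $\EE X_t^{k_0}\ge ce^{\rho_ct}$. On the other hand, with $K=sk_0(k_0+1)$,
\[
\EE X_t^{k_0}\le1+k_0\int_1^{e^{Kt}}x^\eta\,\PP(X_t>x)\,dx+e^{-Kt}\,\EE(LZ_t)^{k_0+1}\le C+Cte^{\rho t}N(t).
\]
Hence $N(t)\to\infty$, and (S) holds.

The two open sets are thus disjoint, and they contain respectively all small and all large levels. As $(0,\infty)$ is connected, the remaining levels form a nonempty compact set. By Step 5, this is the set where (C) holds.
\end{proof}

\section{Decline of production and examples}

For $\delta=0$, the behavior of $\psi(t)=Ee^{\rho t}P_t^{-\eta}$ is given by Theorem~\ref{main}. For $\delta>0$ it does not follow from the leading order of the price, but the same estimates apply.

\begin{theorem}\label{choke}
Let Assumption~\ref{ass} hold with $\delta>0$, and put $g=\rho/\eta$. Then, as $t\to\infty$,
\[
e^{-gt}P_t\to(E/\delta)^{1/\eta},\qquad\psi(t)\asymp t^{-3/2}\exp\Big(-\frac{(g-\sigma^2)^2}{4\sigma^2}\,t\Big).
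\]
\end{theorem}

\begin{proof}
The first statement follows from \eqref{clear} and $\psi\to0$. Let $k=k(g)$, and note that $g-sk^2=-(g-s)^2/(4s)$. With $a=0$, the function $y$ of \eqref{y} converges by Lemma~\ref{mono}. So $M_t$ is bounded and all large integers are good. Lemma~\ref{upper} gives $\PP(\tau>t)\le Ct^{-3/2}e^{-sk^2t}$, and the upper bound follows from \eqref{psiupper}.

Choose $x_0>0$ with $\PP(X_0>x_0)>0$, and $\theta$ with $p_r\le\theta x_0e^{gr}$ for all $r$. Lemma~\ref{lower} gives $\PP(X_t>p_t)\ge ct^{-3/2}e^{-sk^2t}$, and the lower bound follows from \eqref{supply}.
\end{proof}

\begin{corollary}\label{stranded}
Under the hypotheses of Theorem~\ref{main} or of Theorem~\ref{choke}, let $g=\lim t^{-1}\log P_t$. Then
\[
\int_0^\infty\psi(t)\,dt<\int x\,m_0(dx)\iff g<\sigma^2 .
\]
This happens exactly when $\rho<\eta\sigma^2$ and either $\delta>0$ or \textup{(S)} holds.
\end{corollary}

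\begin{proof}
The process $X_t/Z_t$ decreases to a limit $R\ge0$, and $\EE X_0-\int_0^\infty\psi=\tE R$. Recall that $Z_t=\exp(\nu\tW_t+st)$.

If $g<s$, take $g'\in(g,s)$. Under $\tP$, the integral $\int_0^\infty e^{g't}/Z_t\,dt$ is arbitrarily small with positive probability. Since $q_t\le Ce^{g't}$, we get $\tP(R>0)>0$.

If $g\ge s$, then $p_t\ge ce^{st}$ in each of the regimes. By \eqref{supply},
\[
C_*\psi(t)\ge\tE\big[(X_t\wedge p_t)/Z_t\big]\ge\tE\big[R\wedge c;\ \tW_t\le0\big].
\]
Approximating $R\wedge c$ in $L^1(\tP)$ by $\mathcal F_n$-measurable variables, we see that the right side tends to $\frac12\tE[R\wedge c]$. Since $\psi(t)\to0$, we get $R=0$.

For the last assertion, note that $\lambda>s$, $g_+>s$ and $h(s)=\eta s-\rho$.
\end{proof}

We end with two examples. The oil model computed in \cite{CLT}, following \cite{GLL1}, has $\lambda=0.05$, $\sigma=0.05$, $\rho=0.02$, $\eta=1.2$, $\delta=0.1$, $\gamma=10$ and $E=40$. These values satisfy Assumption~\ref{ass}. On the half-line and with infinite horizon, Theorem~\ref{choke} gives $\psi(t)\asymp t^{-3/2}e^{-\vartheta t}$ with $\vartheta\approx0.0201$, and by Corollary~\ref{stranded} all the expected reserves are extracted. If we set $\delta=0$ in this model, then $\rho_c=0.0066<\rho$ and Hotelling's rule holds.

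Now keep $\lambda=0.05$, $\eta=1.2$ and $\delta=0$, and take $\sigma=0.1$ and $\rho=0.01$, the volatility and growth rate of the first test in \cite{CLT}. Then $g_-\approx0.0084$, $g_+\approx0.0596$ and $\alpha\approx1.17$, so we are in case (ii) of Theorem~\ref{main}. Whatever the costs, the level of demand and the bounded initial reserves, the long run growth rate of the price is about $0.84\%$ while the interest rate is $5\%$, and part of the expected reserves stays in the ground forever.

\begin{thebibliography}{99}

\bibitem{AKS} {\sc S.~T. Anderson, R.~Kellogg, and S.~W. Salant}, {\em Hotelling under pressure}, J. Polit. Econ., 126 (2018).

\bibitem{BNRR} {\sc H.~Berestycki, A.~Novikov, J.-M. Roquejoffre, and L.~Ryzhik}, {\em Diffusion of knowledge and the lottery society}, arXiv:2409.11479.

\bibitem{BBHR} {\sc J.~Berestycki, \'E.~Brunet, S.~C. Harris, and M.~I. Roberts}, {\em Vanishing corrections for the position in a linear model of FKPP fronts}, Comm. Math. Phys., 349 (2017).

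\bibitem{BPT} {\sc J.~Berestycki, S.~Penington, and O.~Tough}, {\em Convergence and front position for an FKPP-type free boundary problem}, arXiv:2511.23457.

\bibitem{Bi} {\sc J.-M. Bismut}, {\em Conjugate convex functions in optimal stochastic control}, J. Math. Anal. Appl., 44 (1973).

\bibitem{BHP} {\sc J.~F. Bonnans, S.~Hadikhanloo, and L.~Pfeiffer}, {\em Schauder estimates for a class of potential mean field games of controls}, Appl. Math. Optim., 83 (2021).

\bibitem{Br} {\sc M.~Bramson}, {\em Convergence of solutions of the Kolmogorov equation to travelling waves}, Mem. Amer. Math. Soc., 44 (1983).

\bibitem{CLT} {\sc F.~Camilli, M.~Lauri\`ere, and Q.~Tang}, {\em Learning equilibria in Cournot mean field games of controls}, arXiv:2405.01812.

\bibitem{CK} {\sc C.~D. Carroll and M.~S. Kimball}, {\em On the concavity of the consumption function}, Econometrica, 64 (1996).

\bibitem{CS} {\sc P.~Chan and R.~Sircar}, {\em Bertrand and Cournot mean field games}, Appl. Math. Optim., 71 (2015).

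\bibitem{GB} {\sc P.~J. Graber and A.~Bensoussan}, {\em Existence and uniqueness of solutions for Bertrand and Cournot mean field games}, Appl. Math. Optim., 77 (2018).

\bibitem{GIN} {\sc P.~J. Graber, V.~Ignazio, and A.~Neufeld}, {\em Nonlocal Bertrand and Cournot mean field games with general nonlinear demand schedule}, J. Math. Pures Appl., 148 (2021).

\bibitem{GS} {\sc P.~J. Graber and R.~Sircar}, {\em Master equation for Cournot mean field games of control with absorption}, J. Differential Equations, 343 (2023).

\bibitem{GHS} {\sc P.~Graewe, U.~Horst, and R.~Sircar}, {\em A maximum principle approach to a deterministic mean field game of control with absorption}, SIAM J. Control Optim., 60 (2022).

\bibitem{GLL1} {\sc O.~Gu\'eant, J.-M. Lasry, and P.-L. Lions}, {\em Mean field games and oil production}, in The Economics of Sustainable Development, Economica, 2010.

\bibitem{GLL2} {\sc O.~Gu\'eant, J.-M. Lasry, and P.-L. Lions}, {\em Mean field games and applications}, in Paris-Princeton Lectures on Mathematical Finance 2010, Lecture Notes in Math. 2003, Springer, 2011.

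\bibitem{HNRR} {\sc F.~Hamel, J.~Nolen, J.-M. Roquejoffre, and L.~Ryzhik}, {\em A short proof of the logarithmic Bramson correction in Fisher-KPP equations}, Netw. Heterog. Media, 8 (2013).

\bibitem{Hot} {\sc H.~Hotelling}, {\em The economics of exhaustible resources}, J. Polit. Econ., 39 (1931).

\bibitem{LL} {\sc J.-M. Lasry and P.-L. Lions}, {\em Mean field games}, Jpn. J. Math., 2 (2007).

\bibitem{PRV} {\sc G.~Papanicolaou, L.~Ryzhik, and K.~Velcheva}, {\em Traveling waves in a mean field learning model}, Nonlinearity, 34 (2021).

\bibitem{Pin} {\sc R.~S. Pindyck}, {\em Uncertainty and exhaustible resource markets}, J. Polit. Econ., 88 (1980).

\bibitem{PR} {\sc A.~Porretta and L.~Rossi}, {\em Traveling waves for a nonlocal KPP equation and mean-field game models of knowledge diffusion}, Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire, 39 (2022).

\bibitem{RY} {\sc D.~Revuz and M.~Yor}, {\em Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

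\bibitem{Sch} {\sc R.~H. Schmidt}, {\em Hotelling's rule repealed? An examination of exhaustible resource pricing}, Federal Reserve Bank of San Francisco Economic Review, no.~4 (1988).

\end{thebibliography}
\end{document}
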